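# A Short Convergence Proof for Byzantine-Robust and Differentially Private Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training has to protect the data of its clients and withstand clients that lie. Islamov et al. (2026) showed that their method, Byz-Clip21-SGD2M, does both while converging with high probability on smooth non-convex problems with sub-Gaussian gradient noise. Their proof carries a Lyapunov function through a long probabilistic induction. We give a short, self-contained proof of their main theorem. Without clipping, the method consists of two linear moving averages. We analyze this linear version with one inequality, which also shows that no vector ever exceeds the clipping threshold. The argument needs no extra assumptions, has explicit constants, and slightly improves the bound.

## 1 Introduction

Differential privacy (DP) and Byzantine robustness interfere with each other. Privacy requires clients to clip and perturb their messages. The perturbation spreads the honest messages apart, which gives malicious clients more room to bias the aggregate. Analyses of this interaction have often assumed bounded gradients (e.g., Allouah et al., 2023b).

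Islamov et al. (2026) removed that assumption. Their proof treats clipping as a compressor whose contraction factor depends on its input. It uses nine descent lemmas, a four-term Lyapunov function, and an induction over eight conditions, with seven martingale estimates inside the induction step. We know of no other proof. This raises a question:

> *How much of this machinery does the convergence guarantee need?*

**Main Contributions.** Two elementary lemmas suffice, and we prove both.

- We reprove the main theorem of Islamov et al. (2026) for the same algorithm under the same assumptions. Probability enters through a single union bound, and the rest is deterministic.
- We show that for every threshold $\tau>0$, with suitable hyperparameters, clipping is never active with high probability. This holds even when the gradients are much larger than $\tau$.
- We sharpen the utility factor from $R+R^{2/3}$ to $\sqrt{c\delta_{\rm byz}}+R_\omega^{2/3}$. Here $R=R_\omega+\sqrt{c\delta_{\rm byz}}$, and $R_\omega$ is the part of $R$ caused by DP noise.

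## 2 Related Works

**Error Feedback.** Khirirat et al. (2023) applied EF21 (Richtárik et al., 2021) to clipping. For exact gradients, they showed that clipping switches off after finitely many steps, and that it never switches on if the initial gradients are below the threshold. Islamov et al. (2025) added two momentum parameters to handle stochastic gradients and DP noise. The proof of Islamov et al. (2026) builds on theirs.

**Momentum Methods.** Our estimates use two familiar devices. One splits the momentum error into a drift term and a weighted sum of noise vectors (Cutkosky and Mehta, 2021). The other keeps the negative squared step in the descent inequality and uses it to absorb the drift (Li et al., 2021; Fatkhullin et al., 2023).

**Differentially Private Optimization.** Coupling a private algorithm with its unclipped version is a known technique. Brown et al. (2024) use it for linear regression, with a threshold above the gradient norms. Here the threshold is arbitrary, and the ratio of the two momentum parameters makes the coupling succeed.

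**Differentially Private and Byzantine Robust Methods.** From Islamov et al. (2026) we take the algorithm, the separation of accumulated DP noise from the server buffers, and, up to constants, the relations between the step-size and the momentum parameters. They use those relations to show that a clipping input above the threshold shrinks. We use them to show that no input gets there. Table 1 compares the proofs.

*Table 1: Two analyses of Byz-Clip21-SGD2M.*

| | Islamov et al. (2026) | This work |
|---|---|---|
| Clipping | input-dependent contraction | proved inactive |
| Lyapunov function | four terms | none |
| Probabilistic argument | induction over eight conditions | one union bound |
| Supporting lemmas | eleven, five of them quoted | two, both proved |
| Utility factor | $R+R^{2/3}$ | $\sqrt{c\delta_{\rm byz}}+R_\omega^{2/3}$ |

## 3 Preliminaries

**Problem Formulation.** Among $n$ clients, a set $\mathcal G$ of size $G=(1-\delta_{\rm byz})n$ is regular, with $\delta_{\rm byz}<1/2$. The others are Byzantine: they see all messages sent so far and may send anything. The objective is
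$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad x\in\mathbb R^d.$$

**Robust Aggregation.** We abbreviate $\kappa:=c\delta_{\rm byz}$.

**Definition 3.1** (Allouah et al., 2023a). A rule RAgg is *$(\delta_{\rm byz},c)$-robust* if, for all $z_1,\dots,z_n\in\mathbb R^d$ and all $S\subseteq[n]$ of size $G$,
$$\|\mathrm{RAgg}(z_1,\dots,z_n)-\bar z_S\|^2\le\frac{\kappa}{G}\sum_{i\in S}\|z_i-\bar z_S\|^2,\qquad \bar z_S:=\frac1G\sum_{i\in S}z_i .$$

**Assumptions.** These are the assumptions of the original theorem.

**Assumption 3.1.** Each $\nabla f_i$, $i\in\mathcal G$, is $L$-Lipschitz, and $f^\star:=\inf f>-\infty$.

**Assumption 3.2.** For all $i\in\mathcal G$ and all $x$, the noise $\theta=\nabla f_i(x,\xi)-\nabla f_i(x)$ satisfies $\mathbb E\theta=0$ and $\mathbb E\exp(\|\theta\|^2/\sigma^2)\le e$. The case $\sigma=0$ means $\theta=0$.

**Assumption 3.3.** At the starting point, $\max_{i\in\mathcal G}\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\zeta$.

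Write $F^0:=f(x^0)-f^\star$ and $B:=\max_{i\in\mathcal G}\|\nabla f_i(x^0)\|$. Assumption 3.1 gives the standard bound $\|\nabla f(x^0)\|^2\le2LF^0$.

## 4 Algorithm Design

Let $\mathrm{clip}_\tau$ be the projection onto the ball of radius $\tau$ about the origin. As in the original analysis, the buffers start at zero: $v_i^0=g_i^0=m_i^0=g^0=0$. In particular, $x^1=x^0$.

**Algorithm 1** (Byz-Clip21-SGD2M; Islamov et al., 2026). Given $\gamma,\tau>0$, $\beta,\hat\beta\in(0,1]$ and $\sigma_\omega\ge0$, compute for $t=1,\dots,T$ and $i\in\mathcal G$:
$$
\begin{aligned}
x^t&=x^{t-1}-\gamma g^{t-1},\\
v_i^t&=(1-\beta)v_i^{t-1}+\beta\nabla f_i(x^t,\xi_i^t),\\
g_i^t&=g_i^{t-1}+\hat\beta\,\mathrm{clip}_\tau(v_i^t-g_i^{t-1}),\\
m_i^t&=m_i^{t-1}+\hat\beta\big(\mathrm{clip}_\tau(v_i^t-g_i^{t-1})+\omega_i^t\big),\\
g^t&=\mathrm{RAgg}(m_1^t,\dots,m_n^t).
\end{aligned}
$$
The samples $\xi_i^t$ and the vectors $\omega_i^t\sim\mathcal N(0,\sigma_\omega^2I)$ are independent of each other and of the past. The buffers $m_i^t$ with $i\notin\mathcal G$ are arbitrary.

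**Momentum and Clipping.** While clipping is inactive, $g_i$ closes a fraction $\hat\beta$ of its distance to $v_i$ in each round. If $v_i$ moves by at most $\hat\beta\tau$ per round, that distance therefore never exceeds $\tau$. The speed of $v_i$ is proportional to $\beta$, so a small ratio $\beta/\hat\beta$ should keep clipping inactive. The proof confirms this.

## 5 Theoretical Analysis

Define
$$R_\omega:=\frac{\sqrt d\,\sigma_\omega}{\sqrt{GT}\,\tau}+\frac{\sqrt{\kappa d}\,\sigma_\omega}{\sqrt T\,\tau},\qquad R:=R_\omega+\sqrt\kappa .$$
As in the original theorem, $\widetilde{\mathcal O}$ suppresses constants, logarithms and higher-order terms that decrease in $T$. Appendix C gives the statement with nothing suppressed, followed by the proof.

**Theorem 5.1** (Simplified). *Let Assumptions 3.1 and 3.2 hold, let $\alpha\in(0,1)$ and $B>3\tau$, and let $\Delta\ge F^0$ be positive. Put $\Delta_0:=\sqrt{L\Delta}\,(\sqrt{L\Delta}+B+\sigma)$. There are $\gamma,\beta,\hat\beta$ such that Algorithm 1, with any $(\delta_{\rm byz},c)$-robust rule, satisfies with probability at least $1-\alpha$*
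$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\widetilde{\mathcal O}\Big(\Delta_0\big(\sqrt\kappa+R_\omega^{2/3}\big)\Big)\le\widetilde{\mathcal O}\Big(\Delta_0\big(R+R^{2/3}\big)\Big).$$
*Under Assumption 3.3, the choice $\Delta=F^0+B^2/L$ gives $\Delta_0=\mathcal O\big(LF^0+\zeta^2+\sigma(\sqrt{LF^0}+\zeta)\big)$.*

**Remark 5.2.** The original theorem asks for $\Delta\ge\Phi^0$, where $\Phi^0$ is the initial value of its Lyapunov function. With $\eta=\tau/B$,
$$\Phi^0=F^0+\frac{8\gamma\beta}{\hat\beta^2\eta^2G}\sum_{i\in\mathcal G}\|\nabla f_i(x^0)\|^2+\frac{2\gamma}{\beta}\|\nabla f(x^0)\|^2 .$$
Since $\Phi^0\ge F^0$, Theorem 5.1 covers every such $\Delta$. Our hyperparameters satisfy $\gamma=\beta/(12L)$ and $\hat\beta\eta\ge\beta$, so $\Phi^0\le F^0+B^2/L$. Our choice of $\Delta$ is therefore admissible in the original sense too.

Islamov et al. (2026) obtain local $(\varepsilon,\delta)$-DP from the noise level below. Their privacy argument uses only that clipped vectors have norm at most $\tau$. It is unaffected here, because the algorithm is unchanged. Substituting into $R_\omega$ gives the following.

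**Corollary 5.3.** *If $\sigma_\omega=\Theta\big(\frac\tau\varepsilon\sqrt{T\log(T/\delta)\log(1/\delta)}\big)$, the bound of Theorem 5.1 becomes*
$$\widetilde{\mathcal O}\left(\Delta_0\left[\sqrt\kappa+\Big(\frac{\sqrt d}{\sqrt G\,\varepsilon}+\frac{\sqrt{\kappa d}}{\varepsilon}\Big)^{2/3}\right]\right).$$

**Comparison to prior work.** The bound $\Delta_0(R+R^{2/3})$ is the one that Islamov et al. (2026) state in their main text and reach at the end of their proof. The restatement in their appendix leaves out two of its terms: $\kappa^{1/3}$ and the $2/3$ power of the mixed privacy–robustness term. Theorem 5.1 shows that the first can be dropped. Appendix D shows that the second cannot be dropped under the hypotheses of that restatement.

**Main Ideas of the Analysis.** We run the method without clipping and bound every error by the problem data plus a multiple of one quantity $W$, a scaled $\ell_2$-norm of the whole sequence of steps. The summed descent inequality has $W^2$ on its left side with a larger coefficient than on its right. It therefore bounds the gradients and $W$ together. The bound on $W$ limits the speed of each $v_i$, so clipping would never have acted.

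### 5.1 Convergence in Special Cases

**Absence of DP and Byzantine Adversaries.** For $\sigma_\omega=\kappa=0$, the explicit bound (6) is
$$\widetilde{\mathcal O}\left(\frac{L\Delta(\sqrt{L\Delta}+B+\sigma)}{\tau T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}\right).$$

**DP without Byzantine Clients.** For $\delta_{\rm byz}=0$, Algorithm 1 is Clip21-SGD2M. Corollary 5.3 then reproves the privacy–utility bound of Islamov et al. (2025), without its term linear in $\sqrt d/(\sqrt G\varepsilon)$.

## 6 Conclusion and Limitations

The guarantee for Byz-Clip21-SGD2M follows from a bound on two linear moving averages. Clipping ensures privacy on every run, but with high probability it does not alter the trajectory.

As in the original theorem, the hyperparameters depend on the problem constants and on $T$. We do not analyze more aggressive choices under which clipping is active. We also do not revisit the separate theorem of Islamov et al. (2026) on the non-private method under uniformly bounded heterogeneity.

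# Appendix

## A Notation

A bar denotes the average over $i\in\mathcal G$. Omitting the time index denotes the whole sequence, as in $u=(u^1,\dots,u^T)$. We use two norms on sequences:
$$\|u\|_\infty:=\max_t\|u^t\|,\qquad \|u\|_\beta:=\Big(\beta\sum_{t=1}^T\|u^t\|^2\Big)^{1/2}\le\sqrt{\beta T}\,\|u\|_\infty .$$
For $p\in(0,1]$, the *moving average* $A_pu$ and its *prediction error* $E_pu$ are
$$(A_pu)^t:=\sum_{k=1}^tp(1-p)^{t-k}u^k,\qquad (E_pu)^t:=u^t-(A_pu)^{t-1},$$
with $(A_pu)^0=0$. Both are linear in $u$. The recursion $(A_pu)^t=(1-p)(A_pu)^{t-1}+pu^t$ gives
$$(A_pu)^t-(A_pu)^{t-1}=p\,(E_pu)^t,\qquad u-A_pu=(1-p)E_pu. \tag{1}$$

## B Useful Lemmas

The first lemma is standard (see Juditsky and Nemirovski, 2008). For completeness we include a proof, which follows Pinelis (1994).

**Lemma B.1** (Concentration). *Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^d$ and let $a_1,\dots,a_N$ be positive constants. Suppose that, conditionally on the earlier vectors, $\mathbb EX_k=0$ and $\mathbb E\exp(\|X_k\|^2/a_k^2)\le e$. Put $V=\sum_ka_k^2$. Then for $q\in(0,1)$, with probability at least $1-q$,*
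$$\Big\|\sum_kX_k\Big\|\le2\sqrt{V\log(2/q)} .$$

*Proof.* The Hessian of $\phi(x)=\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\phi(x)$. Also $\phi(x+y)\le e^{\|y\|}\phi(x)$. Taylor's formula with integral remainder therefore gives
$$\phi(x+y)\le\langle\nabla\phi(x),y\rangle+\phi(x)\big(e^{\|y\|}-\|y\|\big).$$
Let $\lambda>0$ and $z=\lambda\|X_k\|$. If $\lambda a_k\le1$, use $e^z-z\le e^{z^2}$. Otherwise use $2z\le\lambda^2a_k^2+\|X_k\|^2/a_k^2$. In both cases Jensen's inequality bounds the conditional mean of $e^z-z$ by $e^{\lambda^2a_k^2}$.

Hence $\mathbb E\phi(\lambda\sum_kX_k)\le e^{\lambda^2V}$. Markov's inequality with $\lambda=r/(2V)$ gives $\Pr(\|\sum_kX_k\|>r)\le2e^{-r^2/(4V)}$. ∎

**Lemma B.2** (Moving averages). *Let $\beta\le p\le1$.*

*(a) $\|A_pu\|_\infty\le\|u\|_\infty$, $\ \|A_pu\|_\beta\le\|u\|_\beta$, and $\|A_\beta u\|_\infty\le\|u\|_\beta$.*

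*(b) If $\|u^{t+1}-u^t\|\le\beta\|w^t\|$ for $1\le t<T$, then $\|E_pu\|_\infty$ and $\|E_pu\|_\beta$ are both at most $\|u^1\|+\|w\|_\beta$.*

*Proof.* (a) The weights $p(1-p)^{t-k}$ are at most $p$, and they sum to at most $1$ over either index. All three claims follow from Jensen's inequality, $\|(A_pu)^t\|^2\le\sum_{k\le t}p(1-p)^{t-k}\|u^k\|^2$.

(b) Let $y=E_pu$. Then $y^1=u^1$, and $y^{t+1}=(1-p)y^t+u^{t+1}-u^t$ by (1). Thus $\|y^{t+1}\|\le(1-\beta)\|y^t\|+\beta\|w^t\|$, and by convexity
$$\|y^{t+1}\|^2\le(1-\beta)\|y^t\|^2+\beta\|w^t\|^2 .$$
Summing over $t<k$ gives, for every $k\le T$,
$$\|y^k\|^2+\beta\sum_{t<k}\|y^t\|^2\le\|u^1\|^2+\|w\|_\beta^2 .$$
Since $\beta\le1$, this contains both claims. ∎

## C Proof of Theorem 5.1

**Theorem C.1** (Full statement of Theorem 5.1). *Let Assumptions 3.1 and 3.2 hold, let $\alpha\in(0,1)$, and let $\Delta\ge F^0$ be positive. For any $T\ge1$, $\tau>0$ and $\sigma_\omega,\kappa\ge0$, put*
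$$D:=\sqrt{L\Delta},\qquad \ell:=4\sqrt{\log(8GT/\alpha)},\qquad M:=\max\{\tau,\ D+B+2\ell\sigma\}.$$
*Take any $s>0$ with*
$$\frac1s\ge\max\left\{\frac{M}{\tau T},\ \frac{\ell\sigma}{D\sqrt{GT}},\ \frac{M\sqrt\kappa}{D},\ \Big(\frac{\ell MR_\omega}{D}\Big)^{2/3}\right\}, \tag{2}$$
*and run Algorithm 1 with a $(\delta_{\rm byz},c)$-robust rule and*
$$\beta=\frac sT,\qquad\hat\beta=\frac{\beta M}{\tau},\qquad\gamma=\frac{\beta}{12L}.$$
*Then, with probability at least $1-\alpha$, clipping is never active at a regular client and*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le\frac{98D^2}{s}.$$

*Proof.* The inequality $M\ge\tau$ and the first entry of (2) give $\beta\le\hat\beta\le1$.

Alongside the true run, consider the *unclipped run*, in which $\mathrm{clip}_\tau$ is replaced by the identity. It uses the same $\xi_i^t$ and $\omega_i^t$, and it copies the Byzantine buffers from the true run. All symbols below refer to the unclipped run. Step 5 shows that the two runs coincide.

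Put
$$h_i^t:=\nabla f_i(x^t),\qquad h^t:=\nabla f(x^t),\qquad\theta_i^t:=\nabla f_i(x^t,\xi_i^t)-h_i^t,\qquad\Omega_i^t:=\sum_{k\le t}\omega_i^k .$$
The buffers of a regular client are then
$$v_i=A_\beta(h_i+\theta_i),\qquad g_i=A_{\hat\beta}v_i,\qquad m_i=g_i+\hat\beta\,\Omega_i .$$

**Step 1: Noise.** With probability at least $1-\alpha$, for all $i\in\mathcal G$,
$$\|\theta_i\|_\infty\le\ell\sigma,\quad\ \|A_\beta\bar\theta\|_\infty\le\ell\sigma\sqrt{\beta/G},\quad\ \|\Omega_i\|_\infty\le\ell\sigma_\omega\sqrt{dT},\quad\ \|\bar\Omega\|_\infty\le\ell\sigma_\omega\sqrt{dT/G}. \tag{3}$$

Indeed, $x^t$ is determined before the samples of round $t$ are drawn. So the $\theta_i^t$, ordered by $t$ and then by $i$, satisfy the hypothesis of Lemma B.1 with $a=\sigma$. The $\omega_i^t$ satisfy it with $a=2\sigma_\omega\sqrt d$, since $\mathbb E\exp(\|\omega_i^t\|^2/a^2)=(1-\frac1{2d})^{-d/2}\le\sqrt2$.

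The vectors $\theta_i^t$, $(A_\beta\bar\theta)^t$, $\Omega_i^t$ and $\bar\Omega^t$ are sums of these with deterministic weights; summands that vanish identically are dropped. The corresponding values of $V$ are at most $\sigma^2$, $\beta\sigma^2/G$, $4dT\sigma_\omega^2$ and $4dT\sigma_\omega^2/G$. There are at most $4GT$ such vectors, so a union bound with $q=\alpha/(4GT)$ proves (3).

From now on, fix an outcome satisfying (3) and put $W:=\|g\|_\beta/12$.

**Step 2: Tracking error.** By smoothness, $\|h_i^{t+1}-h_i^t\|\le L\gamma\|g^t\|=\beta\|g^t\|/12$, and likewise for $h$. Recall that $x^1=x^0$. Lemma B.2(b) with $w=g/12$ gives, for $p\in\{\beta,\hat\beta\}$,
$$\|E_ph\|_\beta\le\sqrt2D+W,\qquad\max\big\{\|E_\beta h_i\|_\beta,\ \|E_\beta h_i\|_\infty\big\}\le B+W. \tag{4}$$
By linearity,
$$h-\bar g=(h-A_{\hat\beta}h)+A_{\hat\beta}(h-A_\beta h)-A_{\hat\beta}A_\beta\bar\theta .$$
By Lemma B.2(a), $A_{\hat\beta}$ does not increase norms. Bound the first two terms by (1) and (4), and the last by (3). The second entry of (2) then gives
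$$\|h-\bar g\|_\beta\le2(\sqrt2D+W)+\frac{\ell\sigma s}{\sqrt{GT}}\le4D+2W .$$

**Step 3: Aggregation error.** By (1), $(A_\beta h_i)^t=\beta\sum_{k\le t}(E_\beta h_i)^k$, so Cauchy–Schwarz gives $\|A_\beta h_i\|_\infty\le\sqrt s\,\|E_\beta h_i\|_\beta$. By Lemma B.2(a), $\|A_\beta\theta_i\|_\infty\le\|\theta_i\|_\beta\le\sqrt s\,\ell\sigma$. With (4), these yield
$$\|g_i\|_\infty\le\|v_i\|_\infty\le\sqrt s\,(M+W).$$
A variance is at most the second moment, so Definition 3.1 with $S=\mathcal G$ gives $\|g-\bar m\|_\infty\le\sqrt\kappa\max_{i\in\mathcal G}\|m_i\|_\infty$. Using $m_i=g_i+\hat\beta\Omega_i$ and (3),
$$
\begin{aligned}
\|g-\bar g\|_\beta&\le\sqrt s\,\big(\|g-\bar m\|_\infty+\hat\beta\|\bar\Omega\|_\infty\big)\\
&\le s\sqrt\kappa\,(M+W)+\sqrt s\,\hat\beta\ell\sigma_\omega\sqrt{dT}\,\big(\sqrt\kappa+G^{-1/2}\big)\\
&=s\sqrt\kappa\,(M+W)+\ell MR_\omega s^{3/2}\\
&\le2D+W .
\end{aligned}
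$$
The equality uses $\hat\beta\tau T=sM$. The last line uses the last two entries of (2) and $D\le M$.

**Step 4: Descent.** Set $x^{T+1}:=x^T-\gamma g^T$. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\Big(\|h^t\|^2+(1-L\gamma)\|g^t\|^2-\|h^t-g^t\|^2\Big).$$
Sum over $t=1,\dots,T$, multiply by $2\beta/\gamma=24L$, and use $L\gamma\le1/12$. Steps 2 and 3 give $\|h-g\|_\beta\le6D+3W$, so
$$\|h\|_\beta^2+132W^2\le24D^2+(6D+3W)^2\le96D^2+18W^2 .$$
Consequently,
$$\|h\|_\beta^2\le96D^2\qquad\text{and}\qquad W\le D. \tag{5}$$

**Step 5: Clipping is never active.** By (1), (3), (4) and (5),
$$\|v_i^t-v_i^{t-1}\|\le\beta\big(\|E_\beta h_i\|_\infty+\|E_\beta\theta_i\|_\infty\big)\le\beta(B+D+2\ell\sigma)\le\beta M=\hat\beta\tau .$$
The vector that Algorithm 1 would clip is $r^t:=v_i^t-g_i^{t-1}$. With $r^0:=0$, it satisfies
$$r^t=(1-\hat\beta)r^{t-1}+(v_i^t-v_i^{t-1}).$$
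By induction, $\|r^t\|\le(1-\hat\beta)\tau+\hat\beta\tau=\tau$. The unclipped run therefore obeys every update of Algorithm 1, so it equals the true run.

Finally, $\|\nabla f(x^0)\|^2\le2D^2$ and (5) give $\beta\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le98D^2$. Divide by $\beta T=s$. ∎

**Final rate.** Take equality in (2). Since $D\le M$, we have $D^{4/3}M^{2/3}\le DM$, and so
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2\le98\left[\frac{D^2M}{\tau T}+\frac{\ell\sigma D}{\sqrt{GT}}+DM\Big(\sqrt\kappa+(\ell R_\omega)^{2/3}\Big)\right]. \tag{6}$$
The first two terms decrease in $T$ and do not involve $\sigma_\omega$. If $B>3\tau$, then $DM\le2\ell\Delta_0$, which proves the bound in Theorem 5.1. Without that condition, the same bound holds with $\max\{B,3\tau\}$ in place of $B$.

Under Assumption 3.3, $B\le\zeta+\sqrt{2LF^0}$. For $\Delta=F^0+B^2/L$, both $D$ and $B$ are then $\mathcal O(\sqrt{LF^0}+\zeta)$, which gives the stated estimate of $\Delta_0$. If the assumption is relaxed to $\max_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le A_\zeta\|\nabla f(x^0)\|^2+\zeta^2$, replace $\zeta^2$ by $\zeta^2+2A_\zeta LF^0$. This completes the proof of Theorem 5.1. ∎

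## D Necessity of the Mixed Term

This section is not used in the proof above. Put $\rho:=\sqrt d\,\sigma_\omega/(\sqrt T\tau)$. The restatement in Appendix D of Islamov et al. (2026) displays the factor
$$\rho/\sqrt G+(\rho/\sqrt G)^{2/3}+\sqrt\kappa\,\rho+\sqrt\kappa . \tag{7}$$
The only term of our factor missing from (7) is $(\sqrt\kappa\rho)^{2/3}$. That term is present in their main text and in their proof, so its absence appears to be a misprint. The following example shows that it is needed.

Fix an integer $j\ge1$ and let $k\to\infty$. Take $d=L=1$, $\sigma=0$, and
$$n=k^2,\quad\delta_{\rm byz}=1/k,\quad c=4,\quad\mu=\kappa^{1/6}/5,\quad\tau=\mu/4,\quad T=k^j,\quad\sigma_\omega=\tau\sqrt T .$$
Every client has the same loss $f$, with $f'=\mathrm{clip}_\mu$, and follows the protocol. Let $x^0=1/\mu$. Then $\rho=1$, $F^0\le1$ and $B=\mu>3\tau$.

**Proposition D.1.** *There is a $(\delta_{\rm byz},4)$-robust rule such that, for any hyperparameters with $\gamma\le\hat\beta\tau$, with probability $1-o(1)$ we have $f'(x^t)^2=\kappa^{1/3}/25$ for all $t\le T$.*

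In this example, the restrictions of the restatement allow $\Delta=2$ and force $\gamma\le\hat\beta\tau$. For large $j$, terms that decay polynomially in $T$ are negligible. The factor (7) would then give $\widetilde{\mathcal O}(k^{-1/2})$, whereas the true value has order $k^{-1/3}$.

*Proof.* For $z\in\mathbb R^n$ and $|S|=G$, let $\mathrm{sd}_S$ be the empirical standard deviation of $(z_i)_{i\in S}$. Let $I_S$ be the closed interval with center $\bar z_S$ and radius $\sqrt\kappa\,\mathrm{sd}_S$. For two such sets, let $\bar z_U$ be the mean over $U=S\cap S'$. For $k\ge4$, Cauchy–Schwarz gives
$$|\bar z_U-\bar z_S|=\frac1{|U|}\Big|\sum_{i\in S\setminus U}(z_i-\bar z_S)\Big|\le\frac{2\sqrt{kn}}{n}\,\mathrm{sd}_S=\sqrt\kappa\,\mathrm{sd}_S .$$
So the intervals meet pairwise, and hence have a common point. Let RAgg return the common point nearest to $0$. This rule satisfies Definition 3.1.

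All clients share the same value $g_i^t=y^t$. It lies in $[-\mu,\mu]$, because $|v_i^t|\le\mu$ and $g_i^t$ lies between $g_i^{t-1}$ and $v_i^t$. Thus $m_i^t=y^t+a_tZ_i^t$, where $a_t=\hat\beta\tau\sqrt{Tt}\ge\gamma t$ and $Z_1^t,\dots,Z_n^t$ are independent standard Gaussians.

Gaussian and chi-square tail bounds show that, with probability $1-o(1)$, for all $1\le t\le T$,
$$\max_i|Z_i^t|\le\log k,\qquad\Big|\sum_iZ_i^t\Big|\le k\log k,\qquad\Big|\sum_i(Z_i^t)^2-n\Big|\le n/10 .$$
Each $S$ omits only $k$ indices. So for large $k$, every family $(Z_i^t)_{i\in S}$ has mean at most $\sqrt\kappa/4$ in absolute value and standard deviation in $[1/2,2]$. With $b=a_t\sqrt\kappa$, every interval $I_S$ in round $t$ then has its center within $\mu+b/4$ of zero and its radius in $[b/2,2b]$.

If $b\ge4\mu$, all the intervals contain $0$, so $g^t=0$. Otherwise $|g^t|\le10\mu$, and this case requires $t<4\mu/(\gamma\sqrt\kappa)$. The iterates therefore travel a total distance of at most $40\mu^2/\sqrt\kappa<1/(2\mu)$. Hence $x^t\ge1/(2\mu)\ge\mu$ and $f'(x^t)=\mu$ throughout. ∎
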